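# How often can two predictive distributions agree over a restricted subdomain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who regards an infinite sequence exchangeably may assert predictive probabilities for only some outcomes of a sample. Frequency mimicking is the case in which these assertions agree with those of Haldane's improper prior. We determine how much agreement is possible between two arbitrary priors that are not proportional on the open simplex, assuming no smoothness. For any finite number of categories, the proportion of outcomes at which the two predictive distributions coincide tends to zero as the sample size grows. We also find the exact exponential order of their difference at all but a vanishing proportion of outcomes. For two categories we obtain a sharp growth law. If $Z_N^*$ is the largest number of agreements or crossings at any sample size up to $N$, over frequencies bounded away from 0 and 1, then $\sum Z_N^*/N^2<\infty$. Against any prior with a positive continuous density, every nondecreasing growth rate that passes this test is reached by a proper prior.

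## 1 Introduction

Predictive probabilities can be asserted directly, as a way of expressing prior knowledge. Lad and Sanfilippo (2019) study a forecaster who accepts the observed frequency as her prediction whenever it lies in a chosen interval. At one sample size this leaves a large polytope of coherent distributions. When the assertion is repeated at successive sample sizes, it spreads beyond the interval and leads to a degenerate limit.

Their analysis uses the special form $a/N$ of the assertions, adjacent outcomes and successive sample sizes. We show that the underlying rigidity needs none of these features. Predictive distributions at any fixed positive proportion of the outcomes, for any infinite set of sample sizes, determine the prior on the open simplex up to a constant factor.

**Notation:** Observations fall into $r\ge2$ categories, and $\Delta$ is the open probability simplex in $\mathbb R^r$. An *outcome* is a vector $u$ of counts. The outcomes with total $|u|=N$ form *row* $N$. A *prior* is a nonzero measure $\mu$ on $\Delta$ such that $\int(\theta_1\cdots\theta_r)^M d\mu<\infty$ for some integer $M\ge0$. Once every count is at least $M$, its predictive probabilities are
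$$p_i^\mu(u)=\frac{\int\theta_i\,\theta^u\,d\mu}{\int\theta^u\,d\mu},\qquad \theta^u=\prod_j\theta_j^{u_j}.$$
Mass on the boundary of the simplex would have no effect after every category had appeared. Two priors are *distinct* if they are not proportional. Haldane's prior, with density $(\theta_1\cdots\theta_r)^{-1}$, predicts $u/N$. For $r=2$ we write $p^\mu_{a,N}$ for the probability of success after $a$ successes in $N$ trials.

**Example:** Two beekeepers each tabulate the probability that the next hive contains a queen cell, given that $a$ of $N$ inspected hives did. They agree at one entry in a hundred, scattered through the table. The same happens at infinitely many sample sizes, however widely spaced. Theorem 1 shows that their priors on $(0,1)$ are proportional. By Theorem 2, it would be enough that their predictions agree or cross $N/\log N$ times between the frequencies .25 and .60, whenever $N$ is a large power of two.

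**Definition 1.** Let $r=2$ and $0<\delta<1/2$. A *contact* in row $N$ is an integer $a\in[\delta N,(1-\delta)N]$ such that
$$(p^\mu_{a,N}-p^\nu_{a,N})(p^\mu_{a+1,N}-p^\nu_{a+1,N})\le0 .$$
Let $Z_N$ be the number of contacts, and let $Z_N^*=\max_{n\le N}Z_n$. Contacts include both exact agreements and crossings.

Section 2 collects the tools. Section 3 finds the size of the disagreement between two priors, and Section 4 gives the growth law for contacts. The longer proofs are in three appendices.

Earlier characterisations prescribe the form of the predictions at all outcomes. Examples are Johnson's postulate (Zabell 1982), the linearity theorem of Diaconis and Ylvisaker (1979), and the inversion formula of Lad, Deely and Piesse (1995). Newman (2026) studies determination of a mixing law by a complete finite-dimensional marginal. Results on merging, such as those of Blackwell and Dubins (1962) and Berti et al. (2009), show that predictions become close. Theorem 1 limits how close they can become.

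The analytic ancestors of our results are Müntz's theorem and the uniqueness theorems in several variables of Korevaar and Hellerstein (1968) and Berndtsson (1978). General uniqueness theorems cannot handle widely spaced rows, since a bounded holomorphic function may vanish on infinitely many whole rows. Theorem 2 is also related to zero counting for parabolic equations (Angenent 1988; Huang and Jiang 2024). Those works count zeros at positive times, whereas $N\to\infty$ corresponds to approaching the initial time with arbitrary measures as data.

## 2 Preliminary technical review

### 2.1 The cross product of two priors

Let $\mu$ and $\nu$ be distinct. Multiplying both by $(\theta_1\cdots\theta_r)^M$ merely shifts the counts. In proving Theorems 1 and 2 we may therefore take them to be probability measures. Put
$$F(u)=\int\theta^ud\mu,\qquad G(u)=\int\theta^ud\nu,\qquad W(u)=\iint(\theta-\theta')\,\theta^u\theta'^u\,\mu(d\theta)\nu(d\theta').$$
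These functions are holomorphic where all $\operatorname{Re}u_i>0$. For real $u$,
$$W=FG\,(p^\mu-p^\nu).\tag{1}$$
Equal predictions at all outcomes would give equal moments, so $W\not\equiv0$.

The functions $\log F$ and $\log G$ are convex and $O(1+|u|)$. Their gradients are therefore bounded when $|u|\ge1$ and $u/|u|$ stays in a compact subset of $\Delta$. In such a region all predictive probabilities are bounded below.

Exchangeability gives the reduction equation
$$p_j(u)^{-1}=\sum_i p_i(u+e_j)/p_j(u+e_i).$$
It expresses $p(u)$ as a Lipschitz function of the predictions in the next row. Hence, in the same region,
$$\|W(u)\|\le C\max_j\|W(u+e_j)\|.\tag{2}$$

### 2.2 Persistence of contacts

For $r=2$, write $F_n(z)$, $G_n(z)$ and $W_n(z)$ for $F$, $G$ and the first component of $W$ at $u=(z,n-z)$. Put $p_n(z)=G_{n+1}(z+1)/G_n(z)$. Then
$$W_n(z)=\frac{W_{n+1}(z)}{1-p_{n+1}(z+1)}+\frac{W_{n+1}(z+1)}{p_{n+1}(z)}.\tag{3}$$
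To check this, let $f_j=F_{n+2}(z+j)$, $g_j=G_{n+2}(z+j)$ and $w_{ij}=f_ig_j-f_jg_i$. The left side is $w_{10}+w_{20}+w_{21}$, and $g_1w_{20}=g_0w_{21}+g_2w_{10}$. In particular, (3) shows that $W_n\not\equiv0$ for all large integers $n$.

Equation (3) has the variation diminishing property (Karlin 1968). Suppose that $(-1)^iW_n(a_i)\ge0$ for integers $a_1<\dots<a_m$. Put $a_i'=a_i$ if $(-1)^iW_{n+1}(a_i)\ge0$, and $a_i'=a_i+1$ otherwise. In the second case $(-1)^iW_{n+1}(a_i')>0$, so $a'_{i+1}\ne a'_i$. Thus row $n+1$ has a weak alternation of the same length, with each point moved by at most one.

### 2.3 Regularity along a ray

We shall fix the frequency and treat the sample size as a complex variable. The following lemma is a quantitative version of ideas of Ahlfors and Heins (1949) and Hayman (1956).

**Lemma 1.** *Let $R\ge0$ be an integer. Let $\Lambda$ be holomorphic on $\operatorname{Re}\lambda>R$, with values in a Banach space and $\|\Lambda\|\le1$. Put $v=\log\|\Lambda\|$, and suppose that $v(\lambda_0)\ge-A(\lambda_0-R)$ for some real $\lambda_0>R$.*

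*Given $0<\eta<1$ and $T\ge1$, there is an exceptional set $X$ of positive integers with*
$$\sum_{n\in X}\frac1n\le C(A,\eta)\log(2T)$$
*such that every other integer $n\ge20(\lambda_0+T)$ satisfies*
$$v(n+y)\le v(n)-E_n\operatorname{Re}y+\eta(1+E_nT)\qquad(y\in\mathbb C,\ |y|\le T),\tag{4}$$
$$v(n)/n\ge-E_n-\eta(E_n+1/T).\tag{5}$$
*The numbers $E_n\in[0,A]$ decrease to $E_\infty=\inf_\lambda\{-v(\lambda)/(\operatorname{Re}\lambda-R)\}$.*

The proof is in Appendix 1.

## 3 The size of the disagreement

For $x\in\Delta$ and a nonzero, locally finite signed measure $\sigma$ on $\Delta$, let
$$D(x,\sigma)=\inf_{\theta\in\operatorname{supp}\sigma}\sum_i x_i\log(x_i/\theta_i).$$

**Theorem 1.** *Let $\mu$ and $\nu$ be distinct priors on any finite number of categories. The function*
$$I(x)=\sup_{c>0}D(x,\mu-c\nu)-D(x,\mu+\nu)$$
*is finite and continuous on $\Delta$. For every $\epsilon>0$, the proportion of outcomes in row $N$ that satisfy*
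$$\Big|\frac1N\log\|p^\mu(u)-p^\nu(u)\|+I(u/N)\Big|\le\epsilon$$
*tends to 1. In particular, the proportion with $p^\mu(u)=p^\nu(u)$ tends to 0.*

**Comments:** The limits hold along all sample sizes. Taking $\nu$ to be Haldane's prior shows that a proper prior mimics frequencies at a vanishing proportion of outcomes. In that case $I(x)>0$ exactly when $\mu$ is a positive multiple of Haldane's prior near $x$.

**Numerical Example:** Lad and Sanfilippo obtain Haldane's prior truncated to an interval as a limit of frequency mimicking distributions. Take the interval $[.25,.60]$. Inside it, $I(x)$ is the smaller of the Kullback–Leibler divergences from $x$ to the two endpoints. At $x=.40$ these are .054 and .081, so the error of mimicry has exponential order $e^{-.054N}$.

The theorem follows from a statement about Laplace transforms.

**Lemma 2.** *Let $V(u)=\int e^{\langle u,y\rangle}\omega(dy)$, where $\omega$ is a nonzero finite measure on $(-\infty,0]^r$ with values in a Euclidean space. Suppose that $V$ satisfies (2) over each compact set of frequencies. Put $H(u)=\sup_{y\in\operatorname{supp}\omega}\langle u,y\rangle$. Then for every $\epsilon>0$, the proportion of outcomes in row $N$ with $\|V(u)\|\le e^{H(u)-\epsilon N}$ tends to 0.*

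*Proof.* Call these outcomes small, and suppose that they have proportion bounded below along a sequence of rows. Along a subsequence, their rescaled counting measures converge to a nonzero measure with bounded density. Choose a Lebesgue point $x\in\Delta$ where this density is positive and the convex function $H$ is differentiable.

Use the first $r-1$ counts as coordinates on a row. There is $\gamma>0$ such that, for every small $\rho$ and all large $N$ in the subsequence, small outcomes fill a proportion at least $\gamma$ of the cube $\mathcal Q$ of side $\rho N$ centred at $Nx$.

Put $m=\lfloor2^{-r}\gamma\rho N\rfloor$. Every polynomial $P$ of degree at most $m$ satisfies
$$\max_{\mathcal Q}\|P\|\le C_\gamma^m\max_{\text{small }u\in\mathcal Q}\|P(u)\|,\tag{6}$$
where the left maximum is over real points and $C_\gamma\ge1$. In one variable this is Lagrange interpolation: $m+1$ integer nodes in an interval of length $L$ give a constant at most $(2L)^m/m!$. Induct on the dimension, noting that a set of density $\gamma$ has density at least $\gamma/2$ in a proportion at least $\gamma/2$ of the slices.

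Let $\mathcal L\le H$ be the affine tangent to $H$ at $Nx$, and put $K=3C_\gamma$. On the complex polydisc of radius $K\rho N$ about $Nx$ we have $\|Ve^{-\mathcal L}\|\le Ce^{\alpha\rho N}$, where $\alpha\to0$ as $\rho\to0$. The Taylor polynomial of degree $m$ approximates $Ve^{-\mathcal L}$ on $\mathcal Q$ within $CK^{-m}e^{\alpha\rho N}$. Fix $\rho$ small. Then (6) gives some $\epsilon'>0$ with
$$\|V(u)\|\le C\,C_\gamma^m(K^{-m}+e^{-\epsilon N})e^{\alpha\rho N+H(u)}\le e^{H(u)-\epsilon'N}\qquad(u\in\mathcal Q).$$

Let $S=\{s:\sum s_i=0,\ |s_i|\le1\}$. Iterating (2), and using the Lipschitz continuity of $H$, we find $\beta>0$ such that
$$\max_{s\in S}\|V(nx+s)\|\le e^{nH(x)-\epsilon'n/2}$$
for all integers $n\in[(1-\beta)N,N]$. Over the subsequence, these integers have a divergent sum of reciprocals.

Apply Lemma 1 to a constant multiple of $\lambda\mapsto e^{-\lambda H(x)}V(\lambda x+\cdot)$, with the supremum norm on $S$. By (5), with $\eta$ small, we must have $E_\infty>0$. Hence
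$$\|V(\lambda x+s)\|\le Ce^{(H(x)-E_\infty)\operatorname{Re}\lambda}$$
throughout a half-plane.

Apply the Paley–Wiener support theorem in $\lambda$, for each $s$. It shows that the restriction of $\omega$ to $\{y:\langle x,y\rangle>H(x)-E_\infty\}$ has zero Laplace transform at all the points $\lambda x+s$. That restriction is therefore zero, contradicting the definition of $H$. ∎

*Proof of Theorem 1.* Put $H_\sigma(u)=\sup_{\theta\in\operatorname{supp}\sigma}\langle u,\log\theta\rangle$. Laplace's principle gives $\log F=H_\mu+o(N)$ and $\log G=H_\nu+o(N)$, uniformly over compact sets of frequencies. Lemma 2 applies to $V=W$, and $\|W\|\le Ce^H$. By (1), the theorem holds with the finite continuous function $I_0=H_\mu+H_\nu-H\ge0$ in place of $I$. It remains to show that $I_0=I$.

Suppose that $H_{\mu-c\nu}(x)<H_{\mu+\nu}(x)$ for some $c>0$. Then $H_\mu(x)=H_\nu(x)=H_{\mu+\nu}(x)$. Replacing $\mu$ by $\mu-c\nu$ leaves $W$ unchanged, so $H\le H_{\mu-c\nu}+H_\nu$. It follows that $I_0\ge I$.

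Conversely, let $0<b<I_0(x)$. In a narrow cone about $x$, the increments $\log(p_i^\mu/p_i^\nu)$ of $\log(F/G)$ decay exponentially at a rate greater than $b$. In a narrower cone, any two outcomes in rows $N$ and $N+1$ are joined by $O(N)$ such steps within those rows. So $F/G=c+O(e^{-bN})$ there, for some $c>0$.

The transform $F-cG$ is nonzero, and it satisfies (2) because $\sum\theta_j=1$. Lemma 2 now gives $H_{\mu-c\nu}(x)\le H_\nu(x)-b$. Thus $I(x)\ge b$. Since $I\ge0$, we conclude that $I\ge I_0$. ∎

## 4 The number of contacts

### 4.1 A growth law

**Theorem 2.** *For two categories, any two distinct priors and any $0<\delta<1/2$,*
$$\sum_N Z_N^*/N^2<\infty .$$

**Comments:** The sign of $p^\mu_{a,N}-p^\nu_{a,N}$ is the sign of the increment from $a$ to $a+1$ of the Bayes factor $F_{N+1}/G_{N+1}$. So the theorem also bounds the number of turning points of a Bayes factor over the subdomain.

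**Proof Structure:** At all but $O(N^{4/5})$ outcomes, the posterior under $\nu$ is so concentrated that (3) is nearly the equation of a random walk. This is a discrete form of the Darboux transformation (Crum 1955).

Between two zeros, a normalised $|W_N|$ must be concave at some length scale $\ell$. The random walk converts this concavity into growth along a set of rays of width $\ell$. Lemma 1 allows such growth only on a set of sample sizes with reciprocal sum $O(\log^2 2\ell)$. The theorem follows because $\sum\ell^{-1}\log^2 2\ell$ converges over powers of two. Scales comparable to one step of the walk need a separate argument. Appendix 2 gives the proof.

### 4.2 The growth law is sharp

**Theorem 3.** *Let $r=2$, let $\nu$ be a prior with a positive continuous density, and let $x_0\in(0,1)$. Let $f$ be a nondecreasing sequence of positive integers with $\sum f(N)/N^2<\infty$. Then there are an integer $Q\ge2$ and a proper prior $\mu$, with compact support in $(0,1)$, such that*
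$$p^\mu_{a,N}=p^\nu_{a,N}\qquad\text{for }|a-x_0N|\le f(QN)$$
*whenever $N$ is a sufficiently large power of $Q$.*

**Comments:** Theorems 2 and 3 give an exact criterion for every such $\nu$ and every nondecreasing $f$. Some distinct prior has $Z_N^*\ge f(N)$ for all large $N$ if and only if $\sum f(N)/N^2<\infty$. Thus $N/\log^2N$ can be reached and $N/\log N$ cannot.

The vanishing proportion in Theorem 1 has no universal rate. Indeed, for any $\epsilon_N\to0$, some admissible $f$ exceeds $\epsilon_NN$ at infinitely many powers of $Q$, and $Q$ depends only on $x_0$. The proof of Theorem 3 is in Appendix 3.

## 5 Concluding comments

Under infinite exchangeability, assertions over a restricted subdomain of fixed positive size leave no freedom in the rest of the open simplex once they are made at infinitely many sample sizes. This holds whatever probabilities are asserted. For two categories, the amount of agreement available to a different forecaster is governed by the series test of Theorems 2 and 3.

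We have not proved that test for frequencies approaching 0 or 1, or found its analogue for three or more categories. The theorems count agreements and do not decide every prescribed pattern of them. They make no claim about a fixed finite population.

## Appendix 1. Proof of Lemma 1

By translation we may take $R=0$. For $N=2^j\ge\max(\lambda_0,8T)$, define
$$e_j=\inf\{-v(\lambda)/\operatorname{Re}\lambda:\ \operatorname{Re}\lambda>0,\ |\lambda|<4N\},\qquad \epsilon_j=e_{j-1}-e_j.$$
Then $0\le e_j\le e_{j-1}\le A$. Set $E_n=e_j$ for $N\le n<2N$.

The subharmonic function $w=v+e_j\operatorname{Re}\lambda$ is nonpositive in the half-disc of radius $4N$. Let $-B$ be its maximum on $[N,2N]$. By Hopf's lemma and scaling, the harmonic measure of this segment in the slit half-disc is at least $c\operatorname{Re}\lambda/N$ for $|\lambda|<2N$. Hence $\epsilon_j\ge cB/N$.

The Poisson–Jensen formula now gives, for $|\lambda-3N/2|\le3N/4$,
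$$w(\lambda)=w_0(\lambda)+\int\log\frac{|\lambda-\zeta|}{N}\,\rho(d\zeta).$$
Here $\rho$ is a positive measure of mass at most $CB$ on $|\zeta-3N/2|\le7N/8$, and $w_0$ is harmonic with $|w_0|+N|\nabla w_0|\le CB$. In particular $\int_N^{2N}|w|\le CBN$.

Let $\zeta^*=\zeta\pm iT$, with the sign chosen to move $\zeta$ away from the real axis. For real $\lambda$ and $|y|\le T$,
$$\log\frac{|\lambda+y-\zeta|}{|\lambda-\zeta|}\le\operatorname{Re}\frac{y}{\lambda-\zeta^*}+C\log\Big(1+\frac{T^2}{(\lambda-\operatorname{Re}\zeta)^2}\Big).$$
This is immediate when $|\lambda-\operatorname{Re}\zeta|\le T$. Otherwise it follows from $\log|1+q|\le\operatorname{Re}q+|q|^2/2$.

The last term has integral $O(T)$ in $\lambda$. The real part of $\int(\lambda-\zeta^*)^{-1}\rho(d\zeta)$ is the Hilbert transform of a mixture of Poisson kernels with $L^1$ norm $O(B)$. Its imaginary part has $L^1$ norm $O(B)$. Kolmogorov's weak type $(1,1)$ inequality (Garnett 1981, Chapter III) therefore gives
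$$\Big|\Big\{\lambda\in[N,2N]:\sup_{|y|\le T}w(\lambda+y)>w(\lambda)+s\Big\}\Big|\le CBT/s .$$
The same bound holds with $T$ replaced by $2T$ or by 2.

Fix a small $\eta'>0$. Retain those $\lambda\in[N,2N]$ for which

- $w(\lambda+y)\le w(\lambda)+\eta'(1+e_jT)$ for $|y|\le2T$;
- $w(\lambda+y)\le w(\lambda)+\eta'$ for $|y|\le2$;
- $w(\lambda)\ge-\eta'N(e_j+1/T)$.

The proportion discarded is at most
$$C\min\Big(1,\frac{\epsilon_j}{e_j+1/T}\Big)\le C'\log\frac{e_{j-1}+1/T}{e_j+1/T}.$$
Put $n$ in $X$ if all of $[n,n+1]$ is discarded. The logarithms telescope, which gives the stated bound on $X$.

For any other $n$, choose a retained $\lambda\in[n,n+1]$. Apply a norming functional of $\Lambda(\lambda)$ to $e^{e_jy}\Lambda(\lambda+y)/\|\Lambda(\lambda)\|$. The resulting scalar function equals 1 at $y=0$ and is bounded by $e^{\eta'}$ for $|y|\le2$. By Parseval's identity it is $1+O(\sqrt{\eta'})$ for $|y|\le1$. Thus $w(n)\ge w(\lambda)-C\sqrt{\eta'}$. For $\eta'$ small enough, (4) and (5) follow. ∎

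## Appendix 2. Proof of Theorem 2

Replacing $\nu$ by $(\mu+\nu)/2$ halves $W$ and leaves the contacts unchanged. So assume $\mu\le2\nu$. Put $J=[\delta/4,1-\delta/4]$. Constants may depend on $\delta$ and on the priors.

Use the coordinate $t=\log\{\theta/(1-\theta)\}$, and put $\psi(t)=\log(1+e^t)$. The likelihood is then $e^{zt-n\psi(t)}$. For $x\in J$, let $t_x$ be its logit and $h(x)$ its entropy. Define
$$\phi_x(t)=\psi(t)-xt-h(x),\qquad g(\lambda)=\log\int e^{-\lambda\phi_x}d\nu .$$
Uniformly in $x\in J$,
$$\phi_x(t_x+\kappa)=\log\{(1-x)e^{-x\kappa}+xe^{(1-x)\kappa}\}\asymp\min(|\kappa|,\kappa^2).\tag{7}$$
Since $g$ is convex and $g(0)=0$, we have $g'(n)\ge g(n)/n$.

Constants $K<K'$, depending only on $\delta$, will be fixed in Steps 3 and 4. For each large integer $n$, take a largest set of zeros of $W_n$ in $nJ$ that are at least $K'$ apart. Let $\mathcal Z_n$ be its size. Call the intervals between consecutive chosen zeros *gaps*.

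The contacts in row $N$ supply a weak alternation of length at least $Z_N/2$. By Section 2.2 and the intermediate value theorem, $Z_N\le C(1+\mathcal Z_n)$ for all $n\in[N,2N]$. Summing over dyadic blocks shows that it suffices to prove
$$\sum_n\mathcal Z_n/n^2<\infty.\tag{8}$$

### Step 1. Discarding a few gaps

Put $L=n^{1/10}$. Call $z$ *quiet* if
$$G_n(z+L)\,G_n(z-L)\le(1+n^{-3/5})\,G_n(z)^2 .$$
The convex function $\log G_n$ has bounded slope near $nJ$. Its second difference with step $L$ therefore has integral $O(L^2)$ over $nJ$. So the points that are not quiet have measure $O(n^{4/5})$.

Discard the gaps that contain no quiet point and those longer than $n^{1/30}$. There are $O(n^{29/30})$ of them.

Fix a remaining gap $(\alpha,\beta)$ and a quiet point $z_*$ in it. Put $x_*=z_*/n$ and $t_*=t_{x_*}$. Let $t_0$ be the mean of $t$ under the $\nu$-posterior at $z_*$. It is the slope of $\log G_n$, so it is bounded.

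Quietness and Jensen's inequality bound the posterior mean of $\cosh L(t-t_0)-1$ by $n^{-3/5}$. By Cauchy–Schwarz, the posterior mean of $e^{L|t-t_0|/2}-1$ is $O(n^{-3/10})$. Since $0<\psi'<1$,
$$G_{n+y}(z_*+s)=G_n(z_*)\,e^{st_0-y\psi(t_0)}\{1+O(n^{-3/10})\}\qquad(|s|+|y|\le L/2).\tag{9}$$

Define
$$Y_m(z)=W_m(z)\exp\{-z(t_0+t_*)+m\psi(t_0)+m\psi(t_*)\}.$$
For $|z-z_*|+|m-n|\le L/3$, equations (3) and (9) give
$$|Y_m(z)|\le\{1+O(n^{-3/10})\}\{x_*|Y_{m+1}(z+1)|+(1-x_*)|Y_{m+1}(z)|\}.\tag{10}$$

### Step 2. The scale of a gap

The function $|Y_n(z)|/\sqrt{\min(z-\alpha,\beta-z)}$ tends to zero at both ends of the gap. Let it attain its positive maximum at $z_0$, at distance $k$ from the nearer end.

We take that end to be $\alpha$. The other case follows by interchanging success and failure. Rescale $Y$ so that $|Y_n(z_0)|=1$. Then
$$|Y_n(\alpha+s)|\le\sqrt{s/k}\qquad(0\le s\le\beta-\alpha),\tag{11}$$
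with equality at $s=k$.

### Step 3. Gaps with $k>K$

Let $\xi_y$ be a binomial random walk with success probability $x_*$, minus its mean. Stop it at the first time $\tau$ when $|\xi_\tau|\ge k/2$ or $\tau=\lceil k^2\rceil$. Take $K\ge6$, so that $|\xi_\tau|\le2k/3$.

We have $\mathrm E\xi_\tau=0$ and $\mathrm E\xi_\tau^2=x_*(1-x_*)\mathrm E\tau\ge ck^2$. The last inequality holds because one of the two stopping conditions has probability at least $1/2$. Strict concavity of the square root gives
$$\mathrm E\sqrt{1+\xi_\tau/k}\le1-c_1,$$
where $c_1>0$ depends only on $\delta$.

On the other hand, $k^2\le n^{1/15}$, so (10) gives
$$1\le\{1+o(1)\}\,\mathrm E\,|Y_{n+\tau}(z_0+\xi_\tau+x_*\tau)| .$$
Hence some value $(\xi,y)$ of $(\xi_\tau,\tau)$ satisfies
$$|Y_{n+y}(z_0+\xi+x_*y)|\ge(1+c_1)\sqrt{1+\xi/k}.$$

Choose $c_2>0$ small in terms of $c_1$, and fix $K\ge1/c_2$. Let $\ell\ge1$ be the largest power of two not exceeding $c_2k$. Then $1\le y\le C\ell^2$. The interval $|z-z_0-\xi|\le\ell/2$ lies in the gap. For any $z$ in this interval, put $x=z/n$. Since $|x-x_*|y=o(1)$, inequality (11) yields
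$$\max_{|s|\le\ell}|Y_{n+y}(x(n+y)+s)|\ \ge\ \frac{1+c_1}{1+c_1/2}\ \max_{|s|\le\ell}|Y_n(xn+s)|.\tag{12}$$

We now express this growth through a holomorphic function. Put
$$v_\ell(\lambda)=\log\max_{|s|\le\ell}\big|W_\lambda(x\lambda+s)\,G_\lambda(x\lambda-s)\,e^{3\lambda h(x)-st_x-3}\big| .$$
The factor $G_\lambda(x\lambda-s)$ supplies the tilt $e^{-st_0}$ without division by $G$.

The expression inside the modulus is $e^{-3}$ times a triple integral of $\theta-\theta'$ against three factors $e^{\pm s(t-t_x)-\lambda\phi_x(t)}$. By (7), each factor has modulus at most $e$ when $\operatorname{Re}\lambda>R_\ell=\lceil C\ell^2\rceil$. So $v_\ell\le0$ there.

Lemma 1 applies to $v_\ell$ with $A$ independent of $x$ and $\ell$. To see this, fix an integer $n_0>R_1$ with $W_{n_0}\not\equiv0$. Then $v_1(n_0)$ is finite and continuous in $x\in J$. Lemma 1, applied to $v_1$, gives a nonexceptional $\lambda_0\in[2R_\ell,CR_\ell]$. By (5), $v_\ell(\lambda_0)\ge v_1(\lambda_0)\ge-C\lambda_0$.

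Use (9) and the bound $|t_*-t_x|=O(n^{-29/30})$. For real $\lambda\in[n,n+y]$ they give
$$v_\ell(\lambda)=\text{constant}+2g(\lambda)+\log\max_{|s|\le\ell}|Y_\lambda(x\lambda+s)|+o(1).$$
Also $|W|\le FG\le2G^2$ at real points, so $v_\ell(n)\le3g(n)+C\ell$. Convexity gives $g(n+y)-g(n)\ge yg(n)/n$. Combining these facts with (12), we obtain a constant $c_3>0$ such that
$$v_\ell(n+y)-v_\ell(n)\ge c_3+\tfrac23\,y\,v_\ell(n)/n.\tag{13}$$

Let $T$ be a power of two with $T/2\le y\le T$. If (4) and (5) held at $n$, then (13) would give
$$c_3\le-E_nT/6+2\eta(1+E_nT).$$
This is false for a fixed $\eta<\min(c_3/2,1/12)$.

Let $X_\ell(x)$ be the union of the exceptional sets of $v_\ell$ over the powers of two $T\le C\ell^2$. Then
$$\sum_{n\in X_\ell(x)}\frac1n\le C\log^2(2\ell).\tag{14}$$
We have shown that, for large $n$, **the gap contains an interval of length $\ell$ on which $n\in X_\ell(z/n)$.**

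### Step 4. Gaps with $k\le K$

Here we show that, outside an exceptional set, $Y_n$ is locally close to a combination of two real exponentials. The argument is in the spirit of Wiman–Valiron theory (Hayman 1974).

*The two roots.* For $E\ge0$, the equation $\phi_x(t_x+\kappa)=E$ has two real roots $\kappa_1\le0\le\kappa_2$, counted with multiplicity. It has no other roots with $|\operatorname{Im}\kappa|\le1$.

Indeed, suppose that the sum in braces in (7) is real, with $\sigma=\operatorname{Im}\kappa\in(0,1]$. Its two terms then have moduli $\rho\sin((1-x)\sigma)$ and $\rho\sin(x\sigma)$ for some $\rho>0$, and their sum is $\rho\sin\sigma$. Concavity of the sine gives
$$1=\Big(\frac{\rho\sin((1-x)\sigma)}{1-x}\Big)^{1-x}\Big(\frac{\rho\sin(x\sigma)}{x}\Big)^{x}>\rho\sin\sigma .$$
So the sum cannot equal $e^E$.

By (7), there is $c_0\in(0,1)$, depending only on $\delta$, with $\min(-\kappa_1,\kappa_2)\ge c_0(\kappa_2-\kappa_1)$. Put
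$$U(s)=s\int_0^1e^{s\{\kappa_1+q(\kappa_2-\kappa_1)\}}dq .$$
The function $U(s)/s$ is convex, equals 1 at 0, and is at least $c_0$. Fix $K'>K/c_0^2$. Then
$$\max_{0<s\le K}\frac{U(s)}{\sqrt s}\le\frac{\sqrt K}{c_0}\,\frac{U(K')}{K'}<\frac{U(K')}{\sqrt{K'}}.\tag{15}$$

*A Hilbert space valued transform.* Let $\mathcal H$ consist of the holomorphic functions $\chi$ on $|\operatorname{Im}t|<1$ that are square integrable for area with weight $e^{-2(K'+3)|\operatorname{Re}t|}$. On the real axis, $|\chi|+|\chi'|\le Ce^{(K'+3)|t|}\|\chi\|$. Define elements of $\mathcal H^*$ by
$$\mathcal F(\chi)=\int\chi e^{-\lambda\phi_x}d\mu,\qquad\mathcal G(\chi)=\int\chi e^{-\lambda\phi_x}d\nu,\qquad\Lambda=\mathcal G(1)\mathcal F-\mathcal F(1)\mathcal G .$$
For real $\lambda$, let $\Pi=\mathcal G/\mathcal G(1)$ be the posterior. With a prime denoting differentiation in $\lambda$, direct expansion gives
$$\mathcal F(\chi_1)\mathcal G(\chi_2)-\mathcal F(\chi_2)\mathcal G(\chi_1)=\Lambda(\chi_1)\Pi(\chi_2)-\Lambda(\chi_2)\Pi(\chi_1),\tag{16}$$
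$$-\Lambda'(\chi)=\Lambda(\phi_x\chi)+\Lambda(\chi)\Pi(\phi_x)-\Lambda(\phi_x)\Pi(\chi)\qquad(\chi,\ \phi_x\chi\in\mathcal H).\tag{17}$$
With $\chi_1=\theta e^{st}$ and $\chi_2=e^{st}$, the left side of (16) is $e^{2\lambda h(x)}W_\lambda(x\lambda+s)$.

The function $\Lambda$ is holomorphic and bounded in a half-plane, uniformly in $x\in J$. By (16) and compactness, its norm at one fixed large integer is bounded below uniformly in $x$. Apply Lemma 1 to a constant multiple of $\Lambda$, with $T=1$. We obtain sets $X_0(x)$ with
$$\sum_{n\in X_0(x)}\frac1n\le C(\eta).\tag{18}$$

We claim that, for $\eta$ small and $n$ large, **$n\in X_0(z/n)$ for every $z\in[\alpha,\alpha+1]$.**

*Proof of the claim.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $n\to\infty$. Pass to a subsequence along which $x=z/n$, $t_0$, $E_n$ and $z-\alpha$ converge. Write $\bar x$, $\bar t$ and $\bar E$ for the first three limits.

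By (9), the posteriors converge to the point mass at $\bar t$ together with all exponential moments. They therefore converge in $\mathcal H^*$. By (4) and Parseval's identity for $e^{E_ny}\Lambda(n+y)$,
$$\|\Lambda'+E_n\Lambda\|=o(\|\Lambda\|)\qquad\text{at }\lambda=n.\tag{19}$$

We have $\|\Lambda\|\le Ce^{g(n)}$ and $\Pi(\phi_x)=-g'(n)\le-g(n)/n$. So (5) implies that
$$E:=\bar E-\phi_{\bar x}(\bar t\,)\ge0 .$$

Let $\mathcal K\subset\mathcal H$ consist of the functions vanishing at the three zeros of $(t-\bar t\,)(\phi_{\bar x}-E)$, counted with multiplicity. For $\chi_0\in\mathcal K$, put $\chi=\chi_0/(\phi_{\bar x}-E)$. Away from its two zeros, $|\phi_{\bar x}-E|\ge c(1+|t|)$ on the strip. Using the maximum principle near those zeros, we get
$$\|\chi\|+\|t\chi\|\le C\|\chi_0\|,\qquad\chi(\bar t\,)=0.$$
The difference $\phi_x-\phi_{\bar x}$ is affine in $t$, with coefficients tending to zero. Hence (17) and (19) give $|\Lambda(\chi_0)|\le o(1)\|\Lambda\|\|\chi_0\|$, uniformly over $\mathcal K$.

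Since $\mathcal K$ has finite codimension, a subsequence of $\Lambda/\|\Lambda\|$ converges in norm. Its limit $\bar\Lambda$ is nonzero and annihilates both $\mathcal K$ and the constants.

Put $\bar\theta=\theta(\bar t\,)$. Every element of $\mathcal H$ is a constant plus $(\theta-\bar\theta)\chi$ with $\chi\in\mathcal H$. So the functional $\chi\mapsto\bar\Lambda((\theta-\bar\theta)\chi)$ is nonzero. It annihilates the functions that vanish at the two zeros of $\phi_{\bar x}-E$. It is therefore a combination of evaluations at those zeros, or of value and derivative if they coincide.

By (16), suitable multiples of $Y_n(z+s)$ converge to
$$e^{-st_{\bar x}}\,\bar\Lambda\big((\theta-\bar\theta)e^{st}\big),$$
uniformly for complex $|s|\le K'+2$. This limit is a nonzero combination of $e^{\kappa_1s}$ and $e^{\kappa_2s}$, or of $1$ and $s$.

Because $Y_n(\alpha)=0$, suitable multiples of $Y_n(\alpha+s)/s$ converge to $U(s)/s$ uniformly on $[0,K']$. Since $k\le K$ and $\beta-\alpha\ge K'$, inequality (11) gives in the limit
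$$\max_{0<s\le K}U(s)/\sqrt s\ge U(K')/\sqrt{K'}.$$
This contradicts (15) and proves the claim.

### Step 5. Summation

For each large $n$, divide the intervals found in Steps 3 and 4 by $n$. Let $J_{n,\ell}\subset J$ be the union of those of scale $\ell$ from Step 3. Let $J_{n,0}$ be the union of those from Step 4. Different gaps are disjoint, so
$$\mathcal Z_n\le Cn^{29/30}+n|J_{n,0}|+n\sum_{\ell=1,2,4,\dots}\frac{|J_{n,\ell}|}{\ell} .$$
If $x\in J_{n,\ell}$, then $n\in X_\ell(x)$. Integrating over $x$ and using (14) and (18) gives
$$\sum_n\frac{\mathcal Z_n}{n^2}\le C+C\sum_{\ell=1,2,4,\dots}\frac{\log^2(2\ell)}{\ell}<\infty .$$
This is (8). ∎

## Appendix 3. Proof of Theorem 3

We delete both tails of $\nu$ and compensate for them on two sequences of short intervals. The constants are chosen in the order $K$, $Q$, $j_0$, with $K$ and $Q\ge6$ depending only on $x_0$.

Put $N_j=Q^j$ and $d_j=2f(N_{j+1})+2$. Monotonicity of $f$ gives $\sum d_j/N_j<\infty$. For suitable integers with $a_j/N_j\to x_0$ and $b_j/N_j\to1-x_0$, every integrand defining the required predictions in row $N_j$ has the form
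$$\chi_j=\rho_jP_j,\qquad\rho_j=\theta^{a_j}(1-\theta)^{b_j},\qquad\deg P_j\le d_j.$$
It suffices to preserve the integrals of all such functions for $j\ge j_0$.

Set
$$\epsilon_j=\sum_{i\ge1}2^{-|i-j|}d_i/N_i,\qquad m_j=N_j\epsilon_j .$$
Then $\sum\epsilon_j<\infty$, and successive $\epsilon_j$ differ by a factor of at most 2. Also $m_j\ge d_j$ and $m_{j+1}\ge Qm_j/2$. For large $j$ we have $1/\epsilon_j\le e^{m_j}$.

Define
$$\tau_j=x_0/4+K\sum_{j_0\le i\le j}\epsilon_i,\qquad I_j=[\tau_j,\tau_j+\epsilon_j].$$
For large $j_0$, these intervals lie in $[x_0/4,x_0/2]$. On that range the logarithmic derivative of $\rho_j$ is between $cN_j$ and $CN_j$. That of $\theta^{-M}\rho_j$ is at least $cN_j$ on all of $(0,x_0/2]$. Here $M$ is the integrability exponent of $\nu$, and $c,C$ depend only on $x_0$.

Let $B_j=\int_{I_j}|\chi_j|$. Legendre expansion gives $\max_{I_j}|P_j|\le(d_j+1)^2\epsilon_j^{-1}\int_{I_j}|P_j|$. Combine this with Chebyshev's bound on the growth of a polynomial outside an interval. At distance $s\epsilon_j$ from $I_j$, we obtain
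$$|\chi_j(\theta)|\le e^{Cm_j}(2+4s)^{m_j}\,\frac{\rho_j(\theta)}{\rho_j(\tau_j)}\,B_j.\tag{20}$$

On $(0,x_0/4]$ and on the earlier intervals $I_k$, $k<j$, we have $s\ge K-2$. There the ratio in (20) is at most $(\theta/\tau_j)^Me^{-csm_j}$. For $K$ and then $j_0$ large, this gives
$$|\chi_j(\theta)|\le\theta^Me^{-3m_j}B_j.\tag{21}$$

On a later interval $I_k$, $k>j$, we have $(1+s)m_j\le CK(2/Q)^{k-j}m_k$. For $Q$ large, (20) gives $|\chi_j|\le e^{m_k}B_j$ there.

For any finite sum $\chi=\sum_{j\ge j_0}\chi_j$, it follows that
$$\|\chi\|:=\sum_{k\ge j_0}e^{-2m_k}\int_{I_k}|\chi|\ \ge\ \sum_jB_j\Big(e^{-2m_j}-e^{-3m_j}-\sum_{k>j}e^{-m_k}\Big)\ \ge\ \tfrac12\sum_je^{-2m_j}B_j .$$
By (21), for $j_0$ large,
$$\Big|\int_0^{x_0/4}\chi\,d\nu\Big|\le\|\chi\| .$$

The Hahn–Banach theorem now gives a function $q$, supported on $\bigcup I_k$ and bounded by $e^{-2m_k}$ on $I_k$, such that
$$\int\chi q\,d\theta=\int_0^{x_0/4}\chi\,d\nu$$
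for all these $\chi$. For $j_0$ large, $|q|$ is less than half the density of $\nu$.

Replace the part of $\nu$ on $(0,x_0/4)$ by $q\,d\theta$. Treat the right tail in the same way, with $\theta$ and $1-\theta$ interchanged. The result is a positive finite measure with compact support in $(0,1)$ and the required integrals. Normalising it gives $\mu$. ∎
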